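\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\vp}{\boldsymbol{\varphi}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\ud}{\mathbf{u}^{\mathrm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}_h}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title[A Galerkin barrier and a pressure-robust exception]
{Parameter-uniform accuracy of the optimal value in Stokes control:
a Galerkin barrier and a pressure-robust exception}
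\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how accurately a fixed mesh can deliver the optimal value and
smooth averages of the optimal state in distributed Stokes control, uniformly in
the viscosity and the regularization parameter. If the divergence-free part of an
$H^1$ target slips along the wall, conforming Galerkin methods of any fixed degree
on quasi-uniform meshes are at best of first order, even if they are exactly
divergence-free. In contrast, the fully pressure-robust method of Merdon and
Wollner with the lowest-order Bernardi--Raugel element on a uniform square grid of
the unit square is of second order for all $H^2$ targets, and this order is sharp.
With additional cell bubbles the same holds on all quasi-uniform tensor grids. The
reason is that the reconstructed mass matrix gives an unresolved boundary layer
the correct flux and energy up to second order. On the standard triangular mesh
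the order is exactly one.
\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\R^n$, $n\in\{2,3\}$, be a convex polygon or polyhedron, and let
$\vb V^0$ be the space of divergence-free fields in $\vb H^1_0(\Omega)$. For data
$\ud,\vb f\in\vb L^2(\Omega)$ and $\nu,\alpha>0$, the distributed Stokes control
problem reads
\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
 J:=\min_{(\vb q,\vb u)\in\vb L^2\times\vb V^0}\;&
 \frac12\|\vb u-\ud\|^2+\frac\alpha2\|\vb q\|^2\\
 \text{s.t. }\;&\nu(\nabla\vb u,\nabla\vp)=(\vb f+\vb q,\vp)
 \qquad\forall\vp\in\vb V^0 .
\end{aligned}
\end{equation}
Merdon and Wollner \cite{MW} combine a space $\vb V_h^0$ of discretely
divergence-free finite element functions with a divergence-free reconstruction
$\Pi$ in the sense of \cite{Linke,LM}, and they propose the fully pressure-robust
method
\begin{equation}\label{eq:Ph}\tag{P$_h$}
\begin{aligned}
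 J_h:=\min_{(\vb q_h,\vb u_h)\in\vb L^2\times\vb V_h^0}\;&
 \frac12\|\Pi\vb u_h-\ud\|^2+\frac\alpha2\|\vb q_h\|^2\\
 \text{s.t. }\;&\nu(\nabla\vb u_h,\nabla\vp_h)=(\vb f+\vb q_h,\Pi\vp_h)
 \qquad\forall\vp_h\in\vb V_h^0 .
\end{aligned}
\end{equation}
For elements of order $k$ and smooth solutions, they bound the energy error of
state and adjoint by the best-approximation error and two pressure-independent
terms,
\[
 \mathcal O(h^k)+\nu^{-1}\alpha^{-1/2}\,\mathcal O(h^{k+1}).
\]
The first term is the consistency error of $\Pi$. It is absent for exactly
divergence-free Galerkin methods, where $\Pi=\mathrm{id}$. These methods therefore
look like the benchmark that a reconstruction can at best match.

This paper determines what remains when the mesh is fixed and the parameters are
arbitrary, and finds that the ranking can be reversed. The divergence-free part of
$\ud$ usually slips along the wall, even if $\ud$ is smooth with compact support.
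The optimal state then has a boundary layer of width
$\eps=\nu^{1/2}\alpha^{1/4}$. By incompressibility, the flux that is missing in
the layer affects the whole domain. For $\vb f=0$ and
\[
 \err:=\sup_{\alpha>0}|J-J_h|
\]
we prove the following.
\begin{enumerate}
\item For every $H^1$ target with slip, every discretization that does not depend
on $\alpha$ has $\err\ge c\,\sigma_h^{1/2}$. Here $\sigma_h\le1$ is any lower
bound for the nonzero singular values of its control-to-observation map
(Theorem~\ref{thm:barrier}). Classical and exactly divergence-free Galerkin methods
of any fixed degree on quasi-uniform meshes thus have $\err\ge ch$.
\item On the unit square, \eqref{eq:Ph} with the Bernardi--Raugel element on
uniform squares and the $\mathrm{BDM}_1$ reconstruction has
$\err\le Ch^2\|\rot\ud\|_{H^1}^2$. Smooth averages of the state converge with the
same uniform order. After cell bubbles are added, this holds on every
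quasi-uniform tensor grid. The order is sharp for every such target with slip
(Theorem~\ref{thm:main}).
\item If the squares are cut into triangles by parallel diagonals, the uniform
order of the Bernardi--Raugel method \eqref{eq:Ph} is exactly one
(Theorem~\ref{thm:tri}).
\end{enumerate}
The gain in (2) concerns functionals of the solution. The layer itself stays
unresolved, and no gain in the $L^2$ or the energy norm is claimed. The bound $ch$
in (1) does not apply to meshes that are refined towards the wall.

The approach of \cite{MW} has been extended to a posteriori estimates \cite{LZ},
to Stokes--Darcy flow \cite{LZZ} and to the Navier--Stokes equations \cite{NW}. The
dependence of Galerkin errors on $\alpha$ is studied in \cite{GKVW} and, for
Poisson control with $\alpha$ coupled to $h$, in \cite{LLSY}. The closest results
on unresolved layers concern the Darcy--Stokes problem and its stream function
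form. There the uniform order $1/2$ in the parameter-dependent energy norm is known
\cite{MTW,GLN}, and the pollution of the interior by the layer is discussed for
particular methods in \cite{Semper,GLN}. We know of no earlier lower bound for
arbitrary methods, and of no uniform second-order estimate for data with slip on
quasi-uniform meshes.

The mechanism behind (2) has a precursor in absorbing boundary conditions. Guddati
and coauthors \cite{GL,GDV} observed that linear elements with midpoint quadrature
reproduce the impedance of a half-space exactly. We use the quadratic analogue,
which rests on the link between continuous Galerkin time stepping and Pad\'e
approximation \cite{Hulme}, and we claim no novelty for this one-dimensional
identity. What is new is that the reconstruction in \eqref{eq:Ph} performs the
required under-integration by itself, and that the cancellation survives the
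divergence constraint, the corners and all ratios $\eps/h$.

Section~\ref{sec:problem} rewrites \eqref{eq:P} as a resolvent problem.
Section~\ref{sec:disc} proves the lower bound and a general first-order estimate.
Section~\ref{sec:rect} contains the second-order result on rectangles, and
Section~\ref{sec:ex} works out two examples, the second of which proves (3).

\section{The Stokes optimization problem in resolvent form}\label{sec:problem}
Functions may be complex valued, except for the data of \eqref{eq:P}. The $L^2$
pairing $(\cdot,\cdot)$ is always \emph{bilinear}. The norms of $L^2$, $H^j$ and
$L^2(\partial\Omega)$ are $\|\cdot\|$, $\|\cdot\|_j$ and
$\|\cdot\|_{\partial\Omega}$. Constants in $\lesssim$ and $\simeq$ never depend on
$h,\nu,\alpha$ or on the parameter $\delta$ below. The Helmholtz projection $\PP$
maps $\vb L^2$ onto the closure of $\vb V^0$. Since $\Omega$ is convex, it is
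bounded in $\vb H^1$, see \cite[Section~I.3]{GR}. We say that $\ud\in\vb H^1$
\emph{has slip} if $\PP\ud$ has a nonzero trace.

For $\delta$ in the sector $\Sigma:=\{\delta\ne0:|\arg\delta|\le\pi/3\}$ we always
write $\eps:=|\delta|$. Taking the real part of $\delta s+t/\delta$ shows
\begin{equation}\label{eq:sector}
 |\delta^2s+t|\ge\tfrac12(\eps^2s+t)\qquad\text{for all }s,t\ge0 .
\end{equation}
Hence every $\vb g\in\vb L^2$ determines a unique $\vb w=\vb w[\vb g]\in\vb V^0$
with
\[
 B(\vb w,\vp):=\delta^2(\nabla\vb w,\nabla\vp)+(\vb w,\vp)=(\vb g,\vp)
 \qquad\forall\vp\in\vb V^0 .
\]
With the rescaled adjoint $\vb z=-\sqrt\alpha\,\vb q$, the two equations of the
optimality system in \cite[Section~2]{MW} are the real and imaginary parts of this
problem for
\begin{equation}\label{eq:complex}
 \delta=e^{i\pi/4}\nu^{1/2}\alpha^{1/4},\qquad
 \vb g=\ud+i\sqrt\alpha\,\vb f,\qquad \vb w=\vb u+i\vb z .
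\end{equation}

Let $\vb f=0$. Let $T\colon\vb L^2\to\vb L^2$ be the Stokes solution operator for
unit viscosity, and let $\mu$ be its spectral measure on $[0,\infty)$ with respect
to $\ud$. Define
\begin{equation}\label{eq:F}
 F(\delta):=\int\frac{\delta^2}{\delta^2+s}\,d\mu(s),\qquad F(0):=\mu(\{0\}).
\end{equation}
Minimization mode by mode gives, with $\delta$ from \eqref{eq:complex},
\begin{equation}\label{eq:spec}
\begin{aligned}
 2J&=\|\ud\|^2-(\vb u,\ud)=\int\frac{\eps^4}{\eps^4+s^2}\,d\mu=\Real F(\delta),\\
 \alpha\|\vb q\|^2&=\int\frac{\eps^4s^2}{(\eps^4+s^2)^2}\,d\mu
 =\tfrac14\Real\bigl(\delta F'(\delta)\bigr).
\end{aligned}
\end{equation}
Since $\vb w[\vb g]=T(\delta^2+T)^{-1}\vb g$, we also have, for $\delta\in\Sigma$
and for real arguments respectively,
\begin{equation}\label{eq:Fmin}
 F(\delta)=(\ud-\vb w[\ud],\ud),\qquad
 F(\eps)=\min_{\vb v\in\vb V^0}\|\vb v-\ud\|^2+\eps^2\|\nabla\vb v\|^2 .
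\end{equation}

\begin{lemma}[Cost of the boundary layer]\label{lem:layer}
For $\vb g=\PP\vb g\in\vb H^1$ and $0<\eps\le1$ there is $\vb v\in\vb V^0$ with
\begin{equation}\label{eq:hopf}
 \|\vb g-\vb v\|+\eps\|\nabla\vb v\|
 \lesssim\eps^{1/2}\|\vb g\|_{\partial\Omega}+\eps\|\vb g\|_1 .
\end{equation}
If $\ud$ has slip, there are $0<c_1\le c_2$, depending only on $\Omega$ and $\ud$,
with
\begin{equation}\label{eq:twosided}
 c_1\min\{\eps,1\}\le F(\eps)-F(0)\le c_2\,\eps\qquad\text{for all }\eps>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi:=\max\{0,1-\operatorname{dist}(\cdot,\partial\Omega)/\eps\}$. The $L^2$
norm of $\vb g$ on the strip $\{\chi>0\}$ is bounded by the right-hand side of
\eqref{eq:hopf}. The field $\chi\vb g$ has zero normal trace. By
\cite[Section~III.3]{Galdi}, there is therefore $\vb b\in\vb H^1_0$ with
$\Div\vb b=\Div(\chi\vb g)$, $\|\vb b\|\lesssim\|\chi\vb g\|$ and
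$\|\nabla\vb b\|\lesssim\|\Div(\chi\vb g)\|=\|\nabla\chi\cdot\vb g\|$. Then
$\vb v:=(1-\chi)\vb g+\vb b$ satisfies \eqref{eq:hopf}.

Now let $\vb g=\PP\ud$. Then $F(\eps)-F(0)$ is the minimum in \eqref{eq:Fmin} with
$\vb g$ in place of $\ud$. The upper bound follows from \eqref{eq:hopf}, and from
the choice $\vb v=0$ if $\eps>1$. For the minimizer $\vb w$ and $\eps\le1$, the
trace inequality gives
\[
 \eps\|\vb g\|^2_{\partial\Omega}
 \lesssim\|\vb g-\vb w\|^2+\eps^2\|\nabla(\vb g-\vb w)\|^2
 \lesssim F(\eps)-F(0)+\eps^2\|\nabla\vb g\|^2 .
\]
This is the lower bound for small $\eps$. It extends to all $\eps$ because $F$ is
increasing.
\end{proof}

\section{Discretization and an order barrier}\label{sec:disc}

\subsection{Preliminaries}
Let $\vb f=0$ and fix $\nu$. By a \emph{discretization} we mean any real operator
$T_h\colon\vb L^2\to\vb L^2$ of finite rank that does not depend on $\alpha$. Its
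optimal value is
\[
 J_h=\min_{\vb q_h\in\vb L^2}\frac12\|\nu^{-1}T_h\vb q_h-\ud\|^2
 +\frac\alpha2\|\vb q_h\|^2 .
\]
Let $\mu_h$ be the spectral measure of $(T_hT_h^*)^{1/2}$ with respect to $\ud$,
and define $F_h$ from $\mu_h$ as in \eqref{eq:F}. By the singular value
decomposition, \eqref{eq:spec} holds for the discrete quantities, with the
observed state $\nu^{-1}T_h\vb q_h$ in place of $\vb u$. Integrating the elementary
identity
\[
 \frac{\eps^2}{\eps^2+s}
 =\frac2\pi\int_0^\infty\frac{t^2\eps^4}{t^2\eps^4+s^2}\,\frac{dt}{1+t^2}
\]
against $\mu-\mu_h$ represents $F(\eps)-F_h(\eps)$ as an average of $2(J-J_h)$ over
$\alpha$. Consequently
\begin{equation}\label{eq:poisson}
 |F(\eps)-F_h(\eps)|\le2\,\err\qquad\text{for all }\eps\ge0 ,
\end{equation}
where $\eps=0$ is included by continuity.

\subsection{Classical and divergence-free discretizations}

\begin{theorem}[Order barrier]\label{thm:barrier}
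Let $\vb f=0$ and let $\ud\in\vb H^1$ have slip. There is $c=c(\Omega,\ud)>0$ such
that every discretization whose nonzero singular values are at least
$\sigma_h\in(0,1]$ satisfies
\[
 \err\ge c\,\sigma_h^{1/2}.
\]
\end{theorem}

\begin{remark}\label{rem:galerkin}
For \eqref{eq:Ph} we have $T_h\vb q=\Pi\vb v_h$, where $\vb v_h\in\vb V_h^0$ solves
$(\nabla\vb v_h,\nabla\vp_h)=(\vb q,\Pi\vp_h)$. This operator is self-adjoint and
nonnegative, and its nonzero eigenvalues are values of the quotient
$\|\Pi\vp_h\|^2/\|\nabla\vp_h\|^2$. For Galerkin methods ($\Pi=\mathrm{id}$) of any
fixed degree on quasi-uniform meshes, the inverse inequality allows
$\sigma_h\simeq h^2$, so that $\err\gtrsim h$. The same is true for every
reconstruction with $\|\vp_h\|\lesssim\|\Pi\vp_h\|$. Second order requires singular
values as small as $h^4$, and on such meshes this means a nearly singular mass form
$(\Pi\cdot,\Pi\cdot)$.
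\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $\eps=\sigma_h^{1/2}$ and $t=c_1/(4c_2)\le1/4$. For $s\ge\eps^2$ we have
$t^2\eps^2/(t^2\eps^2+s)\le2t^2\eps^2/(\eps^2+s)$. Since $\mu_h$ vanishes on
$(0,\eps^2)$, it follows that
\[
 F_h(t\eps)-F_h(0)\le2t^2\bigl(F_h(\eps)-F_h(0)\bigr).
\]
With \eqref{eq:poisson} and \eqref{eq:twosided} this becomes
$c_1t\eps-4\,\err\le2t^2(c_2\eps+4\,\err)$. Hence $c_1t\eps\le9\,\err$.
\end{proof}

\subsection{Pressure-robust discretization}
From now on $\Omega=(0,1)^2$ and $h\le1$, so the Stokes problem is $H^2$-regular
\cite{KO}. Let $\vb D:=\vb V^0\cap\vb H^2$. We assume that
$\vb V_h^0\subset\vb H^1_0$ and the linear operator $\Pi$ satisfy
\begin{equation}\label{eq:assume}
\begin{gathered}
 \Pi\vp_h\in\PP\vb L^2\quad\text{and}\quad
 \|\vp_h-\Pi\vp_h\|\lesssim h\|\nabla\vp_h\|\qquad\forall\vp_h\in\vb V_h^0,\\
 \min_{\vb v_h\in\vb V_h^0}\|\vb v-\vb v_h\|+\|\vb v-\Pi\vb v_h\|
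 +h\|\nabla(\vb v-\vb v_h)\|\lesssim h^2\|\vb v\|_2\qquad\forall\vb v\in\vb D .
\end{gathered}
\end{equation}
This holds for the Bernardi--Raugel element with $\mathrm{BDM}_1$ interpolation,
and for inf-sup stable exactly divergence-free elements with $\Pi=\mathrm{id}$.
Define $\vb w_h=\vb w_h[\vb g]\in\vb V_h^0$ by
\[
 B_h(\vb w_h,\vp_h):=\delta^2(\nabla\vb w_h,\nabla\vp_h)+(\Pi\vb w_h,\Pi\vp_h)
 =(\vb g,\Pi\vp_h)\qquad\forall\vp_h\in\vb V_h^0 .
\]
By \eqref{eq:sector},
$2|B_h(\vp_h,\overline{\vp_h})|\ge\|\vp_h\|_h^2:=\|\Pi\vp_h\|^2+\eps^2\|\nabla\vp_h\|^2$.
With the choice \eqref{eq:complex}, $\vb w_h=\vb u_h+i\vb z_h$ solves the
optimality system of \eqref{eq:Ph}, and $\vb q_h=-\alpha^{-1/2}\Pi\vb z_h$. The
formulas \eqref{eq:Fmin} hold for $F_h$, with $\Pi\vb w_h$ in place of $\vb w$ and
with $\|\Pi\vb v_h-\ud\|$ in the minimum over $\vb V_h^0$. The object to be
estimated is
\[
 \cE(\vb g,\vb g'):=(\vb w[\vb g]-\Pi\vb w_h[\vb g],\vb g').
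\]
This symmetric bilinear form depends only on $\PP\vb g$ and $\PP\vb g'$, and
$\cE(\ud,\ud)=F_h(\delta)-F(\delta)$.

To an $H^2$ field $\vb W$ and a finite element field $\vb W_h$ we assign the tuple
\[
 e(\vb W,\vb W_h):=\bigl(\vb W-\Pi\vb W_h,\ \delta\nabla(\vb W-\vb W_h),\
 \delta h\Delta\vb W,\ \delta h^{-1}(\Pi\vb W_h-\vb W_h)\bigr).
\]
For tuples $e,e'$ of this shape we put
\begin{align*}
 Q(e,e')&:=(e_1,e_1')+(e_2,e_2')+(e_3,e_4')+(e_4,e_3'),\\
 R(e;\vp_h)&:=(e_1,\Pi\vp_h)+\delta(e_2,\nabla\vp_h)+\delta h^{-1}(e_3,\vp_h-\Pi\vp_h).
\end{align*}
By \eqref{eq:assume}, the norm of $R(e;\cdot)$ on $(\vb V_h^0,\|\cdot\|_h)$ obeys
\begin{equation}\label{eq:Rbound}
 \|R(e)\|_*\lesssim\|e_1\|+\|e_2\|+\|e_3\| .
\end{equation}

\begin{lemma}[Error representation]\label{lem:rep}
Let $\vb W\in\vb D$, $\vb W_h\in\vb V_h^0$, $e=e(\vb W,\vb W_h)$ and
$\tilde{\vb g}=\vb W-\delta^2\Delta\vb W$. Then $\vb w[\tilde{\vb g}]=\vb W$ and
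\[
 \|\vb w_h[\tilde{\vb g}]-\vb W_h\|_h\le2\|R(e)\|_*,\qquad
 |\cE(\tilde{\vb g},\tilde{\vb g})-Q(e,e)|\le2\|R(e)\|_*^2 .
\]
\end{lemma}

\begin{proof}
Integration by parts gives $\vb w[\tilde{\vb g}]=\vb W$ and
\begin{equation}\label{eq:load}
 (\tilde{\vb g},\Pi\vp_h)=(\vb W,\Pi\vp_h)+\delta^2(\nabla\vb W,\nabla\vp_h)
 +\delta^2(\Delta\vb W,\vp_h-\Pi\vp_h).
\end{equation}
So $\vb r_h:=\vb w_h[\tilde{\vb g}]-\vb W_h$ satisfies $B_h(\vb r_h,\cdot)=R(e;\cdot)$,
which proves the first bound. By the symmetry of $B_h$,
\[
 \cE(\tilde{\vb g},\tilde{\vb g})=B(\vb W,\vb W)-2(\tilde{\vb g},\Pi\vb W_h)
 +B_h(\vb W_h,\vb W_h)-B_h(\vb r_h,\vb r_h).
\]
By \eqref{eq:load} with $\vp_h=\vb W_h$, the first three terms add up to $Q(e,e)$.
The last one is $-R(e;\vb r_h)$.
\end{proof}

The relevant length and the relevant seminorm of the data are
\[
 \ell:=\max\{h,\eps\},\qquad
 K(\vb g):=\inf_{\vb v\in\vb D}\|\PP\vb g-\vb v\|+\ell^2\|\vb v\|_2 .
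\]

\begin{lemma}[First-order estimate]\label{lem:first}
Under \eqref{eq:assume}, all $\delta\in\Sigma$ and $\vb g,\vb g'\in\vb L^2$ satisfy
\begin{equation}\label{eq:first}
 |\cE(\vb g,\vb g')|\lesssim h^2\ell^{-2}K(\vb g)K(\vb g').
\end{equation}
If $\ell\le1$ and $\PP\vb g\in\vb H^1$, then
\begin{equation}\label{eq:K}
 K(\vb g)\lesssim\ell^{1/2}\|\PP\vb g\|_{\partial\Omega}+\ell\|\PP\vb g\|_1 .
\end{equation}
\end{lemma}

\begin{remark}\label{rem:first}
Together with $K(\vb g)\le\|\PP\vb g\|$ for $\ell>1$, this gives
$|F-F_h|\lesssim h\|\PP\ud\|_1^2$ on $\Sigma$, and so
$\err\lesssim h\|\PP\ud\|_1^2$. For targets with slip, inf-sup stable exactly
divergence-free elements on quasi-uniform meshes therefore have $\err\simeq h$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
By polarization and scaling, it suffices to treat $\vb g'=\vb g$. For
$\vb v\in\vb D$ take $\vb v_h$ from \eqref{eq:assume}. All entries of
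$e(\vb v,\vb v_h)$ have norm $\lesssim h\ell\|\vb v\|_2$. For
$\tilde{\vb g}=\vb v-\delta^2\Delta\vb v$, Lemma~\ref{lem:rep} thus yields
\begin{equation}\label{eq:smooth}
 \|\vb v-\Pi\vb w_h[\tilde{\vb g}]\|\lesssim h\ell\|\vb v\|_2,\qquad
 |\cE(\tilde{\vb g},\tilde{\vb g})|\lesssim h^2\ell^2\|\vb v\|_2^2 .
\end{equation}
The remainder $\vb r:=\PP\vb g-\tilde{\vb g}$ satisfies
$\|\vb r\|\lesssim\|\PP\vb g-\vb v\|+\ell^2\|\vb v\|_2$.

If $\eps\le h$, we use $|\cE(\vb r,\vb r)|\lesssim\|\vb r\|^2$ and
$|\cE(\tilde{\vb g},\vb r)|\lesssim h^2\|\vb v\|_2\|\vb r\|$. This gives
$|\cE(\vb g,\vb g)|\lesssim(\|\vb r\|+h^2\|\vb v\|_2)^2$, and the infimum over
$\vb v$ proves \eqref{eq:first}. If $\eps\ge h$, then
$\vb w[\vb g]=\vb v+\vb w[\vb r]$, and regularity gives
$\eps^2\|\vb w[\vb r]\|_2\lesssim\|\vb r\|$. Hence
$\eps^2\|\vb w[\vb g]\|_2\lesssim K(\vb g)$. Now \eqref{eq:first} follows from
\eqref{eq:smooth} for $\vb v=\vb w[\vb g]$, because then
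$\PP\tilde{\vb g}=\PP\vb g$.

For \eqref{eq:K}, take $\vb v$ from \eqref{eq:hopf} for $\PP\vb g$ at the scale
$\ell$. Let $\vb v'$ minimize $\|\vb v'-\vb v\|^2+\ell^2\|\nabla\vb v'\|^2$ over
$\vb V^0$. By regularity,
$\ell^2\|\vb v'\|_2\lesssim\|\vb v'-\vb v\|\le\ell\|\nabla\vb v\|$, and we insert
$\vb v'$ into the definition of $K$.
\end{proof}

\section{Analysis of the fully pressure-robust method on rectangles}\label{sec:rect}

\subsection{Elements and main result}
Consider a tensor grid with nodes $(x_i,y_j)$ whose spacings all lie in
$[\varrho h,h]$. Constants may depend on $\varrho>0$. On each of the two
one-dimensional grids we use the following notation, with a subscript $x$ or $y$
where needed.
\begin{itemize}
\item $S^1$ and $S^2$ are the continuous piecewise linear and quadratic functions.
\item $L$ is the nodal interpolation into $S^1$, and $I$ is the interpolation into
$S^2$ that preserves nodal values and cell means.
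\item $\pi^0$ and $\pi$ are the $L^2$ projections onto piecewise constants and
discontinuous piecewise linears.
\item $\beta(y):=\frac12(y-y_{j-1})(y_j-y)$ on $[y_{j-1},y_j]$.
\end{itemize}
The rectangular Bernardi--Raugel space \cite{Fortin,BR} without boundary conditions
and its canonical interpolation, which preserves all edge fluxes, are
\[
 \vb X_h:=(S^1_x\otimes S^2_y)\times(S^2_x\otimes S^1_y),\qquad
 \vb I_h\vb v:=(L_xI_yv_1,\,I_xL_yv_2).
\]
For $\vp\in\vb X_h$ let $\kappa_m$ be the cellwise mean of
$\partial_x\partial_y\varphi_m$ and put
$\vb c(\vp):=(\kappa_2\beta_x,\kappa_1\beta_y)$. We study two methods.

\smallskip\noindent
\textbf{(R1)} The grid consists of equal squares, $\vb V_h=\vb X_h\cap\vb H_0^1$,
the pressures are piecewise constant, and $\Pi$ is the $\mathrm{BDM}_1$
interpolation. Explicitly,
\begin{equation}\label{eq:bdm}
 \Pi\vp=(\pi_y\varphi_1,\pi_x\varphi_2)+\vb c(\vp).
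\end{equation}
Indeed, this field has the right normal traces, and on each cell it lies in
$\vb P_1+\operatorname{span}\{\curl(x^2y),\curl(xy^2)\}$. Here
$\curl=(\partial_y,-\partial_x)$, and below $\rot\vb g=\partial_xg_2-\partial_yg_1$.

\smallskip\noindent
\textbf{(R2)} The grid is any tensor grid as above. Both velocity components are
enriched by the cell bubbles $\beta_x\beta_y$, the pressures are discontinuous and
piecewise affine, and $\Pi\vp=(\pi_y\varphi_1,\pi_x\varphi_2)$. Then
$\Div\Pi\vp=\pi_x\pi_y\Div\vp$ is piecewise affine. It vanishes exactly if $\vp$ is
discretely divergence-free.

\smallskip
To treat both methods at once, define for $\vp\in\vb X_h$
\[
 E\vp:=\vp\ \text{ in (R1)},\qquad
 E\vp:=\vp+\beta_x\beta_y\Bigl(\frac{\kappa_2}{\pi^0\beta_y},
 \frac{\kappa_1}{\pi^0\beta_x}\Bigr)\ \text{ in (R2)}.
\]
In both cases $\Pi E\vp$ is the right-hand side of \eqref{eq:bdm}, whose divergence
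is the cell mean of $\Div\vp$. So $E\vp$ is discretely divergence-free if these
means vanish. By scaling and the Bramble--Hilbert lemma, all $\vp\in\vb X_h$ and
$\vb v\in\vb H^2$ satisfy
\begin{gather}
 \|E\vp-\vp\|+h\|\nabla(E\vp-\vp)\|\lesssim\|\vb c(\vp)\|,\label{eq:E}\\
 \|\vb v-E\vb I_h\vb v\|+\|\vb v-\Pi E\vb I_h\vb v\|
 +h\|\nabla(\vb v-E\vb I_h\vb v)\|\lesssim h^2\|\vb v\|_2 .\label{eq:interp}
\end{gather}
Since $\Pi$ acts cellwise and preserves constants, \eqref{eq:assume} holds. In
(R1), $\pi_y\varphi_1=L_x(\Pi\vp)_1$ and $\pi_x\varphi_2=L_y(\Pi\vp)_2$. Hence in
both cases
\begin{equation}\label{eq:pistab}
 \|\pi_y\varphi_1\|+\|\pi_x\varphi_2\|\lesssim\|\Pi\vp\|\qquad\forall\vp\in\vb V_h .
\end{equation}

\begin{theorem}[Uniform second order]\label{thm:main}
Consider (R1) or (R2) on the unit square. For all $\delta\in\Sigma$ and all
$\vb g,\vb g'\in\vb L^2$ with $\rot\vb g,\rot\vb g'\in H^1$,
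\begin{equation}\label{eq:main}
 |\cE(\vb g,\vb g')|\lesssim h^2\|\rot\vb g\|_1\|\rot\vb g'\|_1 .
\end{equation}
In particular, if $\rot\ud,\rot\vb f\in H^1$ and $\vb g'$ is real, then for all
$\nu,\alpha>0$
\begin{equation}\label{eq:state}
 |(\vb u-\Pi\vb u_h,\vb g')|+|(\vb z-\Pi\vb z_h,\vb g')|
 \lesssim h^2\bigl(\|\rot\ud\|_1+\sqrt\alpha\,\|\rot\vb f\|_1\bigr)\|\rot\vb g'\|_1 .
\end{equation}
If $\vb f=0$, then
\begin{equation}\label{eq:value}
 |J-J_h|+\alpha\bigl|\|\vb q\|^2-\|\vb q_h\|^2\bigr|\lesssim h^2\|\rot\ud\|_1^2 .
\end{equation}
If in addition $\ud$ has slip, then $\err\ge ch^2$ with $c=c(\varrho,\ud)>0$.
\end{theorem}

\begin{remark}
The upper bounds contain only the data, do not see gradient fields, and need no
compatibility conditions at the wall or at the corners. For real $\delta$,
\eqref{eq:main} is a uniform estimate for the Brinkman problem.
\end{remark}

The proof needs a discrete layer profile and a decomposition of the solution.

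\subsection{The discrete boundary layer}
On $(0,1)$ let
\[
 b(v,\varphi):=\delta^2(v',\varphi')+(v,\varphi),\qquad
 b_h(v,\varphi):=\delta^2(v',\varphi')+(\pi v,\pi\varphi).
\]
The exact layer profile and its stream function are $\theta(y):=e^{-y/\delta}$ and
$Z:=\delta\theta=\delta-\int_0^y\theta$. They satisfy
$\|\theta^{(j)}\|\lesssim\eps^{1/2-j}$ and, with $\rho:=\theta(1)$,
\begin{equation}\label{eq:imp}
 b(\theta,\varphi)=\delta\varphi(0)-\delta\rho\,\varphi(1)
 \qquad\forall\varphi\in H^1(0,1).
\end{equation}

\begin{lemma}[Discrete profile]\label{lem:profile}
Let $h^2\le\eps\le1$. There is $\vartheta\in S^2$ with the same endpoint values and
the same integral as $\theta$ such that, with $Z_h:=L(\delta-\int_0^y\vartheta)$
and for all $\varphi\in S^2$,
\begin{align}
 |b_h(\vartheta,\varphi)-b(\theta,\varphi)|
 &\lesssim h^2\bigl(|\varphi(0)|+|\varphi(1)|+\|\pi\varphi\|+\eps\|\varphi'\|\bigr),
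 \label{eq:pa}\\
 \|\pi\vartheta\|+\eps\|\vartheta'\|&\lesssim\eps^{1/2},\label{eq:pb}\\
 \|\pi^0\vartheta\|+\eps\|\pi^0\vartheta'\|+\frac{\eps^2}{h^2}\|\vartheta-\pi\vartheta\|
 &\lesssim\eps^{3/2}\ell^{-1},\label{eq:pc}\\
 \|\theta-\pi\vartheta\|+\eps\|(\theta-\vartheta)'\|&\lesssim h\ell^{-1/2},\label{eq:pd}\\
 \|Z-Z_h\|+\eps\|(Z-Z_h)'\|+\eps\|\theta-\vartheta\|&\lesssim h\eps^{1/2}.\label{eq:pe}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the exact impedance.} Let $\zeta_j:=(y_j-y_{j-1})/\delta$ and
$N(\zeta):=1+\zeta/2+\zeta^2/12$. The zeros of $N$ are $-3\pm i\sqrt3$, so
$|N(\zeta_j)|\simeq1+|\zeta_j|^2\simeq\ell^2/\eps^2$. With the Legendre polynomials
$P_1,P_2$ of the cell, define $\theta_h\in S^2$ by $\theta_h(0)=1$ and
\begin{equation}\label{eq:cell}
 \theta_h=\frac{\theta_h(y_{j-1})}{N(\zeta_j)}
 \Bigl(1-\frac{\zeta_j}2P_1+\frac{\zeta_j^2}{12}P_2\Bigr)
 \qquad\text{on }[y_{j-1},y_j].
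\end{equation}
Differentiation shows $\delta\theta_h'+\pi\theta_h=0$. Since derivatives of
functions in $S^2$ are piecewise linear, we obtain with $\rho_h:=\theta_h(1)$
\begin{equation}\label{eq:imph}
 b_h(\theta_h,\varphi)=-\delta(\theta_h,\varphi')-\delta(\theta_h',\varphi)
 =\delta\varphi(0)-\delta\rho_h\varphi(1)\qquad\forall\varphi\in S^2,
\end{equation}
and $\int_0^{y_j}\theta_h=\delta(1-\theta_h(y_j))$. The coefficient of $\varphi(0)$
agrees with that in \eqref{eq:imp} for every $h$.

\emph{Step 2: size.} The amplification factor $A(\zeta)=N(-\zeta)/N(\zeta)$
satisfies
\[
 1-|A(\zeta_j)|^2=\frac{2\Real\zeta_j\,(1+|\zeta_j|^2/12)}{|N(\zeta_j)|^2}
 \simeq\frac{h\eps}{\ell^2}.
\]
Hence $|\theta_h(y_j)|\le\exp(-cy_j\eps/\ell^2)$, where $h\le\ell^2/\eps\le1$. By
\eqref{eq:cell},
$\|\pi^0\theta_h\|^2\lesssim(\eps/\ell)^4\,\ell^2/\eps=\eps^3/\ell^2$. The same
formula gives $\|\pi\theta_h\|\lesssim(\ell/\eps)\|\pi^0\theta_h\|$ and
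$\|\theta_h-\pi\theta_h\|\lesssim(h/\eps)^2\|\pi^0\theta_h\|$. With
$\delta\theta_h'=-\pi\theta_h$, this proves \eqref{eq:pb} and \eqref{eq:pc} for
$\theta_h$.

\emph{Step 3: comparison with $\theta$.} We claim
\begin{equation}\label{eq:compare}
 |\rho-\rho_h|\lesssim h^2/\eps,\qquad
 \eps\|(\theta-\theta_h)'\|=\|\theta-\pi\theta_h\|\lesssim h\ell^{-1/2}.
\end{equation}
If $\eps\le h$, both $|\rho|$ and $|\rho_h|$ are at most
$\exp(-c\eps/h^2)\lesssim h^2/\eps$, and
$\|\theta\|+\|\pi\theta_h\|\lesssim\eps^{1/2}\le h^{1/2}$. If $\eps\ge h$, then
$|A(\zeta_j)-e^{-\zeta_j}|\lesssim(h/\eps)^3$. Telescoping the products gives
\[
 |\theta(y_j)-\theta_h(y_j)|\lesssim j\,(h/\eps)^3e^{-cy_j/\eps}
 \lesssim(h/\eps)^2e^{-cy_j/(2\eps)} .
\]
This proves the first claim. The second follows because each of
$\|\theta-L\theta\|$, $\|L\theta-L\theta_h\|$ and $\|L\theta_h-\pi\theta_h\|$ is
$\lesssim h\eps^{-1/2}$.

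\emph{Step 4: correction.} Let $\theta_h^*\in S^2$ be the same construction started
at $y=1$. It has $\theta_h^*(1)=1$ and $\theta_h^*(0)=\rho_h$, and Steps 1 and 2
apply to it after reflection. Put
\[
 \vartheta:=\theta_h+\gamma_1(\theta_h^*-\rho_h\theta_h)+\gamma_2\,y(1-y),\qquad
 \gamma_1:=\frac{\rho-\rho_h}{1-\rho_h^2},
\]
where $\gamma_2$ is chosen such that $\int_0^1\vartheta=\delta(1-\rho)$. The
endpoint values are $1$ and $\rho$. Since $|\rho_h|\le e^{-c}$, we have
$|\gamma_1|\lesssim h^2/\eps\le1$. Since $\theta_h$ and $\theta_h^*$ have the
integral $\delta(1-\rho_h)$, we have $|\gamma_2|\lesssim h^2$.

Now \eqref{eq:pa} follows from \eqref{eq:imp} and \eqref{eq:imph}. The bounds
\eqref{eq:pb}--\eqref{eq:pd} carry over from $\theta_h$, because
$h^2\le\eps^{3/2}/\ell\le\eps^{1/2}$ and $h^2\eps^{-1/2}\le h\ell^{-1/2}$. Finally,
$Z_h=\delta L\theta_h+\mathcal O(h^2)$ pointwise and
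$(Z-Z_h)'=\pi^0\vartheta-\theta$. By \eqref{eq:pb}, the differences
$L\theta_h-\pi\theta_h$, $\pi^0\vartheta-\pi\vartheta$ and $\vartheta-\pi\vartheta$
have norm $\lesssim h\eps^{-1/2}$. So \eqref{eq:pe} follows from \eqref{eq:compare}
and \eqref{eq:pd}.
\end{proof}

\subsection{Decomposition of the solution}
Number the sides of $\Omega$ by $k=1,\dots,4$. Let $d_k$ be the distance to side $k$
and $t_k\in\{x,y\}$ the coordinate along it. A function $\tau_k\in C_c^\infty(0,1)$
defines the layer
\[
 \La^k:=-\curl\bigl(\tau_k(t_k)Z(d_k)\bigr),
\]
a divergence-free corrector of the kind used in \cite{TW}. At the bottom side it is
$(\tau(x)\theta(y),\tau'(x)Z(y))$. The next lemma gives an exact solution of this
form for slightly changed data.

\begin{lemma}[Outer flow and layers]\label{lem:outer}
Let $\eps\le1$ and $\|\rot\vb g\|_1\le1$. There are $\tau_k\in C_c^\infty(0,1)$ and a
smooth divergence-free field $\vb G$ such that $\vb W:=\vb G-\sum_k\La^k\in\vb D$ and
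\[
 \|\vb G\|_2\lesssim\ell^{-1/2},\qquad
 \|\tau_k\|_{1+j}\lesssim\ell^{-j}\quad(j=0,1,2),\qquad
 K(\vb g-\vb W+\delta^2\Delta\vb W)\lesssim\ell^{3/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} We have $\PP\vb g=\curl\Psi$, where $\Psi\in H_0^1$ solves
$-\Delta\Psi=\rot\vb g=\sum\omega_{mn}\sin(m\pi x)\sin(n\pi y)$. Integration by parts
in $y$ and the trace theorem give $n|\omega_{mn}|\le a_m+a_{mn}$ with nonnegative
numbers satisfying $\sum a_m^2+\sum a_{mn}^2\lesssim1$. The same holds with $x$ and
$y$ exchanged. In particular,
$\sum_{\max\{m,n\}>t}|\omega_{mn}|^2\lesssim1/t$ for $t\ge1$. Let $\Psi_\ell$ be the
partial sum of the sine series of $\Psi$ over $m,n\le1/\ell$. Dyadic summation gives
\[
 \|\Psi-\Psi_\ell\|_1\lesssim\ell^{3/2},\qquad\|\Psi_\ell\|_2\lesssim1,\qquad
 \|\Psi_\ell\|_j\lesssim\ell^{5/2-j}\quad(3\le j\le6).
\]
On a horizontal line, the coefficient of $\cos(m\pi x)$ in
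$\partial_x\partial_y\Psi_\ell$ is bounded by
\[
 \sum_n\frac{m}{m^2+n^2}(a_m+a_{mn})\lesssim a_m+\Bigl(\sum_na_{mn}^2\Bigr)^{1/2}.
\]
So $\partial_x\partial_y\Psi_\ell$ has $L^2$ norm $\lesssim1$ on every horizontal
line, and likewise on every vertical line. The other second derivatives of
$\Psi_\ell$ vanish on $\partial\Omega$.

\emph{Step 2: corners.} A quadratic polynomial that vanishes on both axes is a
multiple of $xy$. By compactness and scaling, on $C=(0,\ell)^2$ we therefore have
\[
 \sum_{j\le2}\ell^j\|\nabla^j\Psi_\ell\|_{L^2(C)}
 \lesssim\ell^2\|\partial_x\partial_y\Psi_\ell\|_{L^2(C)}
 +\ell^3\|\nabla^3\Psi_\ell\|_{L^2(C)}\lesssim\ell^{5/2},
\]
and the same holds at the other corners. Let $\chi$ be a sum of four scaled radial
cut-off functions. They equal one within distance $\ell/6$ of a corner and vanish
beyond distance $\ell/3$. Then $\|\chi\Psi_\ell\|_j\lesssim\ell^{5/2-j}$ for
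$0\le j\le6$, and the normal derivative of $\chi$ vanishes on $\partial\Omega$. The
function $\tilde\Psi:=(1-\chi)\Psi_\ell$ vanishes near the corners, and on
$\partial\Omega$ it vanishes together with its second normal derivative. With Step 1
and $\|v\|^2_{\partial\Omega}\lesssim\ell^{-1}\|v\|^2+\ell\|\nabla v\|^2$ we obtain
\begin{equation}\label{eq:Psi}
\begin{gathered}
 \|\Psi-\tilde\Psi\|_1\lesssim\ell^{3/2},\qquad\|\tilde\Psi\|_2\lesssim1,\qquad
 \|\tilde\Psi\|_j\lesssim\ell^{5/2-j}\quad(3\le j\le6),\\
 \|\nabla^j\tilde\Psi\|_{\partial\Omega}\lesssim\ell^{2-j}\quad(2\le j\le5).
\end{gathered}
\end{equation}

\emph{Step 3: displacement.} Put
\[
 \Phi:=\bigl(1-\delta\cos(\pi x)\partial_x\bigr)\bigl(1-\delta\cos(\pi y)\partial_y\bigr)
 \tilde\Psi=:\tilde\Psi-\delta\Phi_1+\delta^2\Phi_2 ,
\]
and let $\tau_k$ be the inward normal derivative of $\Phi$ on side $k$. At the
bottom, $\tau=(1-\delta\cos(\pi x)\partial_x)\partial_y\tilde\Psi(x,0)$ and
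$\Phi(x,0)=-\delta\tau$. The other sides are analogous. Thus
$\tau_k\in C_c^\infty(0,1)$, the bounds for $\tau_k$ follow from \eqref{eq:Psi}, and
$\Phi+\delta\tau_k=0$ on side $k$.

Let $P$ be the cubic polynomial with $P(0)=P'(0)=0$, $P(1)=Z(1)$ and $P'(1)=Z'(1)$.
Its coefficients are $\lesssim|\rho|\lesssim\eps^2$. Since $Z(0)=\delta$ and
$Z'(0)=-1$, the function $\Phi+\sum_k\tau_k\,(Z-P)(d_k)$ vanishes on
$\partial\Omega$ together with its gradient. Its curl is the field $\vb W\in\vb D$
that belongs to
\[
 \vb G:=\curl\Bigl(\Phi-\sum_k\tau_kP(d_k)\Bigr),
\]
and $\|\vb G\|_2\lesssim\ell^{-1/2}+\eps^2\ell^{-2}\lesssim\ell^{-1/2}$.

\emph{Step 4: change of the data.} Since $\delta^2Z''=Z$,
\begin{multline*}
 \PP\vb g-\vb W+\delta^2\Delta\vb W=\delta\curl\Phi_1+\curl(\Psi-\tilde\Psi)
 -\delta^2\curl\Phi_2\\
 +\sum_k\curl(\tau_kP(d_k))+\delta^2\Delta\vb G-\delta^2\sum_k\partial_{t_k}^2\La^k .
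\end{multline*}
All terms on the right except the first have $L^2$ norm $\lesssim\ell^{3/2}$. For the
first term, $\PP\curl\Phi_1=\curl(\Phi_1-H)$, where $H$ is the harmonic function
with the boundary values of $\Phi_1$. Elliptic regularity gives
$\|\Phi_1-H\|_2\lesssim\|\Phi_1\|_2\lesssim\ell^{-1/2}$. With
$\vb m=(x-\frac12,y-\frac12)$, the real and imaginary parts of $H$ satisfy Rellich's
identity
$\int_{\partial\Omega}(\vb m\cdot\vb n)|\nabla H|^2
=2\int_{\partial\Omega}(\vb m\cdot\nabla H)\,\partial_nH$. It bounds the normal
derivative by the tangential one, so
$\|\nabla H\|_{\partial\Omega}\lesssim\|\nabla\Phi_1\|_{\partial\Omega}\lesssim1$. Now
\eqref{eq:K} gives $K(\delta\curl\Phi_1)\lesssim\eps\ell^{1/2}\le\ell^{3/2}$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By polarization, it suffices to prove \eqref{eq:main} for real $\vb g=\vb g'=\PP\vb g$
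with $\|\rot\vb g\|_1\le1$. Then $\|\vb g\|_1\lesssim1$. Steps 1--4 treat the range
$h^2\le\eps\le1$.

\emph{Step 1: reduction.} Take $\vb W$ from Lemma~\ref{lem:outer} and put
$\tilde{\vb g}=\vb W-\delta^2\Delta\vb W$. By \eqref{eq:K},
$K(\vb g)+K(\tilde{\vb g})\lesssim\ell^{1/2}$, so \eqref{eq:first} gives
\[
 |\cE(\vb g,\vb g)-\cE(\tilde{\vb g},\tilde{\vb g})|
 =|\cE(\vb g-\tilde{\vb g},\vb g+\tilde{\vb g})|
 \lesssim h^2\ell^{-2}\ell^{3/2}\ell^{1/2}=h^2 .
\]
We write all formulas for the bottom side and drop its index. The other sides follow
by symmetry, each with the profile of its own grid. The discrete layer is
\[
 \La_h:=\bigl((L\tau)(x)\,\vartheta(y),\ (I\tau')(x)\,Z_h(y)\bigr)\in\vb X_h .
\]
The cell means of $\Div\La_h$ vanish because $Z_h'=-\pi^0\vartheta$ and
$\pi^0I\tau'=(L\tau)'$. On $\partial\Omega$ we have $\La_h=\vb I_h\La$, because
$\vartheta=\theta$ and $Z_h=Z$ at $y=0,1$ and because $\tau$ has compact support.
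Hence
\[
 \vb W_h:=E\Bigl(\vb I_h\vb G-\sum_k\La_h^k\Bigr)\in\vb V_h^0 .
\]
Let $e=e(\vb W,\vb W_h)$. By Lemma~\ref{lem:rep}, it remains to show
$|Q(e,e)|\lesssim h^2$ and $\|R(e)\|_*\lesssim h$.

\emph{Step 2: the leading part of $e$.} Let $\hat e$ be the tuple
\[
 \tau(x)\,\bigl(\theta-\pi\vartheta,\ \delta(\theta-\vartheta)',\ \delta h\theta'',\
 \delta h^{-1}(\pi\vartheta-\vartheta)\bigr)(y).
\]
Its entries are placed in the first vector component, the second entry as the
$y$-derivative of that component. We claim that $e=r-\sum_k\hat e^k$ with
\begin{equation}\label{eq:sizes}
\begin{aligned}
 \|\hat e^k_1\|&\lesssim h\ell^{-1/2},&\qquad\|\hat e^k_j\|&\lesssim h\eps^{-1/2},\\
 \|r_1\|&\lesssim h\ell^{1/2},&\|r_j\|&\lesssim h\eps^{1/2}\qquad(j=2,3,4).
\end{aligned}
\end{equation}
The first line follows from \eqref{eq:pc} and \eqref{eq:pd}. By \eqref{eq:interp},
the first entry of $e(\vb G,E\vb I_h\vb G)$ has norm $\lesssim h^2\ell^{-1/2}$ and the
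others have norm $\lesssim\eps h\ell^{-1/2}$, as required for $r$.

It remains to estimate $e(\La,E\La_h)-\hat e$. For $\La_h$ we have
$\kappa_1=(L\tau)'\,\pi^0\vartheta'$ and $\kappa_2=-\pi^0\tau''\,\pi^0\vartheta$. So
$\|\vb c(\La_h)\|\lesssim h^2\eps^{1/2}/\ell$ by \eqref{eq:pc}. In view of
\eqref{eq:E}, the terms $\vb c(\La_h)$ and $E\La_h-\La_h$ contribute
$\lesssim h\eps^{1/2}$ to each entry. The remaining terms are the following.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
 \text{entry}&\text{first component}&\text{second component}\\\hline
 1&(\tau-L\tau)\,\pi\vartheta&(\tau'-\pi I\tau')Z+(\pi I\tau')(Z-Z_h)\\
 2,\ \partial_y&\delta(\tau-L\tau)\vartheta'&
 \delta(\tau'-I\tau')Z'+\delta(I\tau')(Z-Z_h)'\\
 2,\ \partial_x&\delta(\tau-L\tau)'\theta+\delta(L\tau)'(\theta-\vartheta)&
 \delta(\tau'-I\tau')'Z+\delta(I\tau')'(Z-Z_h)\\
 3&\delta h\,\tau''\theta&\delta h\,(\tau'''Z+\tau'Z'')\\
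 4&\delta h^{-1}(L\tau-\tau)(\pi\vartheta-\vartheta)&
 \delta h^{-1}(\pi I\tau'-I\tau')Z_h
\end{array}
\]
Every term is a product of a function of $x$ and a function of $y$. For the factors
in $x$ we use $\|\tau\|_{1+j}\lesssim\ell^{-j}$ and its consequences
\begin{gather*}
 \|\tau-L\tau\|\lesssim h,\qquad
 \|(\tau-L\tau)'\|+\|\tau'-I\tau'\|+\|\tau'-\pi I\tau'\|\lesssim h/\ell,\\
 \|(\tau'-I\tau')'\|+h^{-1}\|\pi I\tau'-I\tau'\|\lesssim h/\ell^2 .
\end{gather*}
For the factors in $y$ we use $\|Z^{(j)}\|\lesssim\eps^{3/2-j}$ and
\eqref{eq:pb}, \eqref{eq:pc}, \eqref{eq:pe}, which also give
$\|Z_h\|\lesssim\ell\eps^{1/2}$. Since $h,\eps\le\ell$, each product has norm
$\lesssim h\eps^{1/2}$. This proves \eqref{eq:sizes}.

\emph{Step 3: the quadratic term.} By \eqref{eq:sizes},
$|Q(r,r)|+|Q(r,\hat e^k)|\lesssim h^2$. For adjacent sides,
$Q(\hat e^k,\hat e^l)=0$, because the two tuples occupy different vector components.
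For equal or opposite sides, denote the profiles of side $l$, as functions of $y$,
by $\tilde\theta$ and $\tilde\vartheta$. Since $\delta^2\theta''=\theta$, the number
$Q(\hat e^k,\hat e^l)$ is $\pm(\tau_k,\tau_l)$ times
\begin{multline*}
 (\theta-\pi\vartheta,\tilde\theta-\pi\tilde\vartheta)
 +\delta^2\bigl((\theta-\vartheta)',(\tilde\theta-\tilde\vartheta)'\bigr)
 +(\theta,\pi\tilde\vartheta-\tilde\vartheta)+(\tilde\theta,\pi\vartheta-\vartheta)\\
 =\bigl[b_h(\vartheta,\tilde\vartheta)-b(\theta,\tilde\vartheta)\bigr]
 +b(\tilde\theta,\theta-\vartheta).
\end{multline*}
The last term vanishes by \eqref{eq:imp}, since $\theta-\vartheta$ vanishes at both
endpoints. The bracket is $\mathcal O(h^2)$ by \eqref{eq:pa} and \eqref{eq:pb}. This
is the decisive cancellation: for $\eps\simeq h$, the sizes in \eqref{eq:sizes} alone
would only give $\mathcal O(h)$.

\emph{Step 4: the residual.} By \eqref{eq:Rbound} and \eqref{eq:sizes},
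$\|R(r)\|_*\lesssim h$. For $\vp\in\vb V_h^0$, the definition of $R$ gives
\[
 R(\hat e;\vp)=\int_0^1\tau(x)\bigl[b(\theta,\varphi_1(x,\cdot))
 -b_h(\vartheta,\varphi_1(x,\cdot))\bigr]dx
 -\bigl(\tau\,\pi\vartheta,(\Pi\vp)_1-\pi_y\varphi_1\bigr).
\]
The integral is $\lesssim h^2\|\vp\|_h$ by \eqref{eq:pa} and \eqref{eq:pistab}. In
(R2) the last pairing vanishes. In (R1) it equals
$(\tau\,\pi^0\vartheta,\kappa_2\beta_x)$, where
$\kappa_2=h^{-1}(\partial_y\varphi_2(x_i,y)-\partial_y\varphi_2(x_{i-1},y))$ in the
$i$-th column of cells. Put $s_i:=h^{-1}\int_{x_{i-1}}^{x_i}\tau\beta_x$. Since
$\varphi_2$ vanishes at $x=0,1$, summation by parts gives
\[
 (\tau\,\pi^0\vartheta,\kappa_2\beta_x)
 =-\sum_{0<x_i<1}(s_{i+1}-s_i)\int_0^1\pi^0\vartheta\;\partial_y\varphi_2(x_i,y)\,dy .
\]
Because the grid is uniform,
$|s_{i+1}-s_i|\lesssim h^{5/2}\|\tau'\|_{L^2(x_{i-1},x_{i+1})}$. Moreover,
$h\sum_i\|\partial_y\varphi_2(x_i,\cdot)\|^2\lesssim\|\nabla\vp\|^2$. With
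\eqref{eq:pc}, the pairing is
\[
 \lesssim h^2\|\pi^0\vartheta\|\,\|\nabla\vp\|
 \lesssim h^2\eps^{1/2}\ell^{-1}\|\vp\|_h\le h\|\vp\|_h .
\]
This completes the proof of \eqref{eq:main} for $h^2\le\eps\le1$.

\emph{Step 5: the other parameters.} For $\eps\ge1$, use \eqref{eq:first} and
$K(\vb g)\le\|\vb g\|$. For $\eps\le h^2$, consider $F$ and $F_h$ for the target
$\vb g$. By \eqref{eq:sector}, $|\delta^2/(\delta^2+s)|\le2h^4/(h^4+s)$, so
\[
 |\cE(\vb g,\vb g)|\le|F(\delta)|+|F_h(\delta)|\le2F(h^2)+2F_h(h^2).
\]
Here $F(h^2)\lesssim h^2$ by \eqref{eq:Fmin} and \eqref{eq:hopf}. The case
$\delta=h^2$, which is already proved, gives $F_h(h^2)\le F(h^2)+Ch^2$. Hence
\eqref{eq:main} holds on all of $\Sigma$.

\emph{Step 6: consequences and sharpness.} The choice \eqref{eq:complex} gives
\eqref{eq:state}. The function $F_h-F$ is holomorphic and bounded by
$Ch^2\|\rot\ud\|_1^2$ in $\Sigma$. Cauchy's estimate on the disc of radius
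$\eps\sin(\pi/12)$ around $\eps e^{i\pi/4}$ gives the same bound for
$\delta(F_h-F)'(\delta)$ at the centre. Now \eqref{eq:value} follows from
\eqref{eq:spec}.

Finally, let $\varphi\in S^2$ vanish at $0$. On each cell
$(L\varphi)'=(\pi\varphi)'$, so
$\|L\varphi\|\le\|(L\varphi)'\|\lesssim h^{-1}\|\pi\varphi\|$. Since
$\varphi-L\varphi$ is a multiple of $\beta$ on each cell,
$\|\varphi-L\varphi\|\lesssim\|\pi^0(\varphi-L\varphi)\|\le\|\pi\varphi\|+\|L\varphi\|$.
We apply this to $\varphi_1(x,\cdot)$ and $\varphi_2(\cdot,y)$. With
\eqref{eq:pistab} and the inverse inequality, we get
$\|\nabla\vp\|\lesssim h^{-2}\|\Pi\vp\|$ on $\vb V_h$. By
Remark~\ref{rem:galerkin}, Theorem~\ref{thm:barrier} applies with
$\sigma_h\simeq h^4$ and gives $\err\ge ch^2$.
\end{proof}

\section{Examples}\label{sec:ex}
In both examples $\Omega=(0,1)^2$ and $\vb f=0$, and constants may depend on $\ud$.

\subsection{Example 1: a target supported away from the wall}
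Let $\ud$ be smooth and supported in a closed disc $\omega\subset\Omega$, with
$\int\ud\ne0$. Such a target has slip. To see this, write $\ud=\PP\ud+\nabla\psi$ and
note that $\int\PP\ud=0$. If $\PP\ud$ had zero trace, $\psi$ would be constant on
$\partial\Omega$, and $\int\nabla\psi$ would vanish as well.

By \eqref{eq:spec}, $(\vb u-\Pi\vb u_h,\ud)=2(J_h-J)$. Every Galerkin method of fixed
degree on quasi-uniform meshes therefore has the interior error
\[
 \sup_{\alpha>0}\|\vb u-\vb u_h\|_{L^2(\omega)}
 \gtrsim\sup_{\alpha>0}|(\vb u-\vb u_h,\ud)|\gtrsim h .
\]
For (R1) and (R2), the error in the same smooth average satisfies
$\sup_\alpha|(\vb u-\Pi\vb u_h,\ud)|\simeq h^2$.

The methods differ even more in the predicted control effort. Let
$\eps=\nu^{1/2}\alpha^{1/4}\le1$ and $M=8c_2/c_1$. The ranges $0<s<\eps^2/M^2$ and
$s>M^2\eps^2$ contribute at most $2(F(\eps/M)-F(0))$ and $2M^{-2}(F(M\eps)-F(0))$ to
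the integral $F(\eps)-F(0)$. By \eqref{eq:twosided}, these contributions add up to at
most $c_1\eps/2$. So $\mu([\eps^2/M^2,M^2\eps^2])\ge c_1\eps/2$, and \eqref{eq:spec}
gives $\alpha\|\vb q\|^2\gtrsim\eps$.

For an inf-sup stable exactly divergence-free element on a quasi-uniform mesh,
$\mu_h$ vanishes on $(0,ch^2)$ and $F_h(0)\ge F(0)$. With Remark~\ref{rem:first} and
\eqref{eq:twosided},
\[
 \alpha\|\vb q_h\|^2\le\int_{s>0}\frac{\eps^4}{s^2}\,d\mu_h
 \lesssim\frac{\eps^4}{h^4}\bigl(F_h(h)-F_h(0)\bigr)\lesssim\frac{\eps^4}{h^3}.
\]
Together with \eqref{eq:value} this shows
\[
 \frac{\|\vb q_h\|^2}{\|\vb q\|^2}=
 \begin{cases}
 \mathcal O(\eps^3/h^3)&\text{for these divergence-free elements},\\
 1+\mathcal O(h^2/\eps)&\text{for (R1) and (R2)}.
 \end{cases}
\]
In the range $h^2\ll\eps\ll h$, the divergence-free elements capture a vanishing
fraction of the norm of the optimal control, whatever their degree. The
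reconstructed methods give this norm asymptotically exactly.

\subsection{Example 2: triangles}
The computations in \cite{MW} use the triangular Bernardi--Raugel element. Its
uniform order does not exceed one even on the standard uniform triangulation.

\begin{theorem}[First order on triangles]\label{thm:tri}
Cut the squares of a uniform grid of width $h$ along the direction $(1,1)$, and
consider \eqref{eq:Ph} with the triangular Bernardi--Raugel element and
$\mathrm{BDM}_1$ interpolation. Let $\ud=\curl(\tau(x)\,y\,\chi(y))$, where
$\tau\in C_c^\infty(0,1)$ with $\|\tau\|=1$, and where $\chi$ is smooth, equal to one
near $0$ and zero near $1$. Then $\err\simeq h$ for all sufficiently small $h$.
\end{theorem}

\begin{proof}
The upper bound is Remark~\ref{rem:first}. By \eqref{eq:poisson}, it suffices to show
$F(h)-F_h(h)\gtrsim h$. Let $\vb w$ be the minimizer for $F(h)$ and
$\vb r=\ud-\vb w$. Its first component equals $\tau$ at the bottom and vanishes at
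the top, so $h=-2h(r_1,\partial_yr_1)\le\|\vb r\|^2+h^2\|\nabla\vb r\|^2$. Hence
\begin{equation}\label{eq:Flow}
 F(h)^{1/2}\ge h^{1/2}-h\|\nabla\ud\| .
\end{equation}
We construct a discrete layer that is cheaper than this.

\emph{Step 1: a cell computation.} On the mesh of unit width in the upper half-plane,
let $\vb v$ be the $1$-periodic Bernardi--Raugel function with the following degrees
of freedom. Its vertex values at height $j\ge0$ are $(\xi_j,\eta_j)$, with
$(\xi_0,\eta_0)=(1,0)$. Its flux through horizontal edges is zero. Its flux from left
to right through the vertical and diagonal edges of row $j\ge1$ is $m_j$.

Consider one square of row $j$ in local coordinates $(x,y)\in[0,1]^2$. Let
$\xi(y),\eta(y)$ be the linear interpolants, with means $\bar\xi,\bar\eta$ and slopes
$\xi',\eta'$. On the lower triangle, the bubbles of unit flux are
\[
 \vb b_V=6y(x-y)\,(1,0),\qquad\vb b_D=3y(1-x)\,(1,-1),\qquad
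 \vb b_H=6(1-x)(x-y)\,(0,1).
\]
On the upper triangle, replace $(x,y)$ by $(1-x,1-y)$. Then
\[
 \vb v=(\xi,\eta)+(m_j-\bar\xi)(\vb b_V+\vb b_D)+\bar\eta\,\vb b_D-\eta_*\vb b_H,
\]
where $\eta_*=\eta_{j-1}$ on the lower and $\eta_*=\eta_j$ on the upper triangle. On
each triangle, the products $(\nabla\vb b_X,\nabla\vb b_Y)$ for
$XY=VV,\,DD,\,VD,\,HD,\,VH$ are $6,\,3,\,-\frac32,\,\frac32,\,0$. Over the square,
$\vb b_V+\vb b_D$ therefore has Dirichlet energy $12$ and is orthogonal to
$\bar\eta\,\vb b_D-\eta_*\vb b_H$ in this product. The fields $\vb b_V$ and $\vb b_D$
vanish on the horizontal edges, so they are orthogonal to $(\xi,0)$ and $(0,\eta)$.
Comparing normal traces gives
\[
 \Pi\vb v=\bigl(m_j+\xi'(y-\tfrac12),0\bigr)+\frac{\eta'}2
 \begin{cases}(1-x,\,y)&\text{on the lower triangle},\\
 (-x,\,y-1)&\text{on the upper triangle}.\end{cases}
\]
Its squared norm over the square is $m_j^2+\frac1{12}(\xi'^2-\xi'\eta'+\eta'^2)$.
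Summed over one column of squares, $\|\Pi\vb v\|^2+\|\nabla\vb v\|^2$ thus equals
\[
 \gamma:=\sum_{j\ge1}\Bigl[m_j^2+\tfrac{13}{12}\xi_j'^2+12(m_j-\bar\xi_j)^2
 -\tfrac1{12}\xi_j'\eta_j'\Bigr]+\text{(a quadratic form in $\eta$ alone)}.
\]
Choose $\xi_j=(7/19)^j$ and $m_j=\frac{12}{19}\xi_{j-1}$, which is the profile
\eqref{eq:cell} for $\zeta_j=1$. Choose $\eta_1=t$ and $\eta_j=0$ otherwise. The first
three terms in the bracket add up to $\xi_{j-1}^2-\xi_j^2$, and so
\[
 \gamma=1+\tfrac{12}{361}\,t+\mathcal O(t^2).
\]
We fix a small $t<0$ and then truncate the sequences far out. This yields finitely
supported sequences with $\gamma<1$.

\emph{Step 2: a trial function.} Let $p_j:=-\sum_{l>j}m_l$. Let $\vb v_h$ be the
Bernardi--Raugel function on $\Omega$ with the vertex values
\[
 \vb v_h(x_i,y_j)=\bigl(\tau(x_i)\xi_j,\ \tau(x_i)\eta_j-h\tau'(x_i)p_j\bigr)
\]
and with the edge fluxes of a stream function that has the nodal values
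$h\tau(x_i)p_j$. It is discretely divergence-free. With the canonical interpolation
$\vb I_h$ of the triangular element, the function
\[
 \vp_h:=\vb I_h\bigl(\ud+hp_0\curl(\tau\chi)\bigr)-\vb v_h
\]
has vanishing boundary degrees of freedom for small $h$, so $\vp_h\in\vb V_h^0$. The
field $\vb v_h$ lives on a fixed number of rows. On each rescaled square of column
$i$, its degrees of freedom differ from those of $\tau(x_i)\vb v$ by $\mathcal O(h)$.
Hence $\|\Pi\vb v_h\|^2+h^2\|\nabla\vb v_h\|^2=\gamma h+\mathcal O(h^2)$, and
\[
 F_h(h)^{1/2}\le\bigl(\|\Pi\vp_h-\ud\|^2+h^2\|\nabla\vp_h\|^2\bigr)^{1/2}
 \le(\gamma h)^{1/2}+Ch .
\]
With \eqref{eq:Flow} we conclude that $F(h)-F_h(h)\ge(1-\gamma)h-Ch^{3/2}$.
\end{proof}

\end{document}
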